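\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,algorithm,algpseudocode,float,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}

\title{\textbf{Primal Methods for Strongly Monotone Variational Inequalities:
A Short Proof of the $\cO(1/T)$ Rates and a Necessary Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yao, Jolaoso, Shehu and Yao \cite{Yao2026} recently stated that a
safeguarded constrained gradient method solves strongly monotone variational
inequalities with gap and constraint violation both of order $1/T$. Their proof
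depends on showing that the safeguard, a projection onto a ball, eventually
stops acting. We give a shorter proof in which the safeguard may act at every
step and both rates follow from the same scalar inequality. It uses no burn-in
period, no KKT conditions and no exact solution of the problem or its
subproblems. One correction is unavoidable: a planar example shows that the
feasibility bound of \cite{Yao2026} can fail when the origin is infeasible. For
the original algorithm we prove the gap bound in general and the feasibility
bound when the origin is feasible. If the safeguard returns to the same ball
by moving toward the starting point instead of the origin, both bounds hold
with no added hypothesis, for every $T\ge2$, and with smaller constants.
\end{abstract}

\noindent\textbf{Keywords.} Variational inequality; strong monotonicity;
constrained gradient method; radial retraction; constraint violation.

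\noindent\textbf{Mathematics Subject Classification.} 90C33, 65K15, 90C25.

\section{Introduction}\label{sec:intro}

Convex programs and many equilibrium models can be written as the problem of
finding $x^*\in\cC$ with
\[
F(x^*)^\top(x-x^*)\ge0\qquad\forall x\in\cC,
\qquad \cC=\{x\in\mathbb{R}^d\mid g_i(x)\le0,\ i\in[m]\},
\]
where $F$ is monotone and the $g_i$ are convex. A candidate $\hat x$ need not
be feasible, so it is judged by two numbers: the gap
$\max_{x\in\cC}F(x)^\top(\hat x-x)$ and the violation $\max_i g_i(\hat x)$.

\paragraph{Historical context.} The extragradient \cite{Korpelevich1976} and
mirror-prox \cite{Nemirovski2004} methods keep the violation at zero by solving
projection problems over $\cC$. With nonlinear constraints, those problems can
dominate the cost.

\paragraph{Primal-dual methods.} Lagrangian techniques avoid these projections;
see \cite{Boob2023,Wu2026}. The resulting guarantees assume that optimal
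multipliers exist and depend on their size.

\paragraph{Primal methods.} Muehlebach and Jordan \cite{MJ2022} project the
search direction onto a linearization of the active constraints. Zhang, He and
Muehlebach \cite{Zhang2025} adapted this idea to variational inequalities. For
strongly monotone $F$ they obtained gap $\cO(1/T)$ and violation $\cO(T^{-c})$
for each $c<1$, and left $c=1$ open. Zhou, Chen, Ma and Yang \cite{Zhou2025}
noted that the global bound on $F$ assumed there conflicts with strong
monotonicity. They improved the feasibility rate for another variant of the
method, under different hypotheses that allow unbounded $\cC$ and infeasible
starting points.

Our subject is the main theorem of Yao et al.\ \cite[Theorem~3.1]{Yao2026},
which asserts $c=1$ for an algorithm called OPCGM--Strong. That algorithm
projects each iterate onto a ball $B(0,R)\supset\cC$. The proof first derives a
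rate for $\|x_t-x^*\|$, deduces that the projection is inactive after a time
$T_1$, and starts the feasibility analysis there. The first of these steps is
invalid, and Section~\ref{sec:lower} shows that the iterates can stay at an
infeasible point forever. Table~\ref{tab:comparison} compares that argument
with ours.

\begin{table}[htbp]
\centering\small
\caption{The two analyses of OPCGM--Strong.}\label{tab:comparison}
\begin{tabular}{@{}p{2.5cm}p{5.6cm}p{5.6cm}@{}}
\toprule
\textbf{Aspect}&\textbf{Yao et al.\ \cite{Yao2026}}&\textbf{This paper}\\
\midrule
Safeguard&Moves toward $0$; claimed inactive after $T_1$
 &Moves toward an anchor; may act at every step\\[2pt]
Inexact QP&Exact minimizer, KKT multipliers, perturbation bound
 &Two test vectors\\[2pt]
Rates&Distance recursion, telescoping sum, induction from $T_1$, split average
 &One scalar inequality, used twice\\[2pt]
Horizon&$T\ge2T_1$&$T\ge2$\\[2pt]
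QP tolerance&$L_F^2/T^2$&$L_F^2/T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} The simplification comes from one observation.
Suppose a point outside $B(0,R)$ is moved toward a feasible \emph{anchor} $a$
until it reaches the ball. By convexity, no constraint violation increases. If
$\cC\subseteq B(0,D)$ and $R>2D$, as \cite{Yao2026} already assumes, no
distance to a point of $\cC$ increases either. So we never need to know when
the safeguard acts.

Theorem~\ref{thm:main} treats all anchors in $B(0,D)$ at once. It bounds the
gap by $\cO(1/T)$ and each $g_i$ by $\max\{g_i(a),0\}+\cO(1/T)$. The choice
$a=0$ is the original algorithm, and we show that the first term cannot then be
removed. The choice $a=x_0$ gives both bounds claimed in \cite{Yao2026} under
the hypotheses made there. We do not examine the merely monotone or stochastic
results of that paper.

Several ingredients are borrowed, although everything is proved below. The
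parameters and the velocity estimate come from \cite{Yao2026}. The two test
directions and the distinction between active and inactive constraints come
from \cite{Zhang2025}; see also \cite[Lemmas~2.1--2.2]{Zhou2025}. The averaging
weights are those of \cite{LSB2012}, and the scalar induction is the usual one
for the Frank--Wolfe method \cite{Jaggi2013}. Moving along a segment toward a
known feasible point is standard in radial and gauge methods
\cite{Renegar2016,Mhammedi2021}, which retract onto the feasible set itself.

Section~\ref{sec:prelim} proves two short lemmas, and Section~\ref{sec:strong}
proves the theorem. Section~\ref{sec:lower}, which is not needed for the proof,
gives the counterexample and shows that the order $1/T$ is attained.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, balls are closed, $[m]=\{1,\dots,m\}$, and
$[s]_+=\max\{s,0\}$. Fix radii $R>2D\ge0$.

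\begin{assumption}\label{ass:F}
$F:\mathbb{R}^d\to\mathbb{R}^d$ is continuous, and there is $\mu>0$ with
$(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:g}
The $g_i$ are convex and $L_g$-Lipschitz on $\mathbb{R}^d$, their gradients are
$\ell_g$-Lipschitz, and $\emptyset\ne\cC\subseteq B(0,D)$.
\end{assumption}

These are the hypotheses of \cite[Theorem~3.1]{Yao2026}, with two omissions.
Maximal monotonicity of $F$ is automatic. The curvature condition, that some
$g_i$ have a uniformly positive definite Hessian near $\partial\cC$, is not
needed. Put
\[
L_F=\sup_{\|x\|\le R}\|F(x)\|,\qquad \alpha=2\mu,\qquad V=4L_F+4\mu R .
\]
Since $F$ is continuous and injective, $0<L_F<\infty$.

\paragraph{The velocity polytope.} At a point $z$, let
$I_z=\{i\mid g_i(z)\ge0\}$. The admissible velocities form the truncated
polytope
\[
\tV(z)=\{v\mid \alpha g_i(z)+\nabla g_i(z)^\top v\le0\ \ \forall i\in I_z,\quad
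\|v\|\le V\}.
\]
The quadratic program (QP) at $z$ minimizes $\frac12\|v+F(z)\|^2$ over
$\tV(z)$. As in \cite{Yao2026}, a vector $v\in\tV(z)$ solves it with precision
$\epsilon_{\mathrm{QP}}$ if
\begin{equation}\label{eq:QP}
(v+F(z))^\top(v-w)\le\epsilon_{\mathrm{QP}}/2\qquad\forall w\in\tV(z).
\end{equation}

\begin{lemma}[Two test vectors]\label{lem:velocity}
Let $\|z\|\le R$ and $x\in\cC$. Then $\tV(z)\ne\emptyset$, and every
$v\in\tV(z)$ satisfying \eqref{eq:QP} with $\epsilon_{\mathrm{QP}}\le L_F^2$
obeys
\[
(v+F(z))^\top(z-x)\le R\,\epsilon_{\mathrm{QP}}/L_F .
\]
\end{lemma}

\begin{proof}
Let $h=x-z$, so $\|h\|\le2R$. For $i\in I_z$, convexity gives
$\nabla g_i(z)^\top h\le-g_i(z)\le0$. Thus $\alpha h\in\tV(z)$. Convexity of
$\|\cdot\|^2$ and \eqref{eq:QP} with $w=\alpha h$ give
\[
\|v+F(z)\|^2\le\|\alpha h+F(z)\|^2+\epsilon_{\mathrm{QP}}\le(4\mu R+2L_F)^2,
\]
so $\|v\|\le V-L_F$. Hence $w=v+\frac{L_F}{2R}h$ also lies in $\tV(z)$, and
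\eqref{eq:QP} for this $w$ is the claim.
\end{proof}

\paragraph{The safeguard.} For an anchor $a\in B(0,D)$, define
\[
\rho_a(y)=a+\tau(y-a),\qquad
\tau=\max\{s\in[0,1]\mid\|a+s(y-a)\|\le R\}.
\]
Computing $\tau$ takes at most one scalar quadratic equation. The map $\rho_0$
is the Euclidean projection onto $B(0,R)$.

\begin{lemma}[Effect of the safeguard]\label{lem:safeguard}
Let $p=\rho_a(y)$. Then $g_i(p)\le\max\{g_i(a),g_i(y)\}$ for all $i$, and
$\|p-x\|\le\|y-x\|$ for all $x\in\cC$.
\end{lemma}

\begin{proof}
The first claim is convexity. For the second, suppose $p\ne y$. Then $\|p\|=R$,
and $y-p$ is a positive multiple of $p-a$. Since
\[
(p-a)^\top(p-x)=\Bigl\|p-\frac{a+x}{2}\Bigr\|^2-\Bigl\|\frac{a-x}{2}\Bigr\|^2
\ge(R-D)^2-D^2\ge0,
\]
we have $(y-p)^\top(p-x)\ge0$, and therefore $\|y-x\|^2\ge\|p-x\|^2$.
\end{proof}

\section{Strongly Monotone Operators: Both Rates from One Inequality}
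\label{sec:strong}

With $a=0$ and $\epsilon_{\mathrm{QP}}\le L_F^2/T^2$, the following is exactly
Algorithm~1 of \cite{Yao2026}.

\begin{algorithm}[H]
\caption{OPCGM--Strong with anchor $a$}\label{alg:strong}
\begin{algorithmic}[1]
\Require $x_0\in\cC$, $a\in B(0,D)$, $T\ge2$, $\epsilon_{\mathrm{QP}}\le L_F^2/T$
\For{$t=0,\dots,T-1$}
\State Find $v_t\in\tV(x_t)$ satisfying \eqref{eq:QP} at $z=x_t$
\State Set $\eta_t=\frac1{\mu(t+1)}$, $y_{t+1}=x_t+\eta_tv_t$ and
       $x_{t+1}=\rho_a(y_{t+1})$
\EndFor
\State \Return $\bar x_T=\frac{2}{T(T-1)}\sum_{t=1}^{T-1}t\,x_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:F} and~\ref{ass:g} hold, and put
\[
G=\frac{V^2}{\mu}+2RL_F,\qquad
K=\max\Bigl\{\frac{L_gV}{\mu},\frac{\ell_gV^2}{2\mu^2}\Bigr\}.
\]
For every $T\ge2$, $x\in\cC$ and $i\in[m]$, Algorithm~\ref{alg:strong} gives
\begin{align}
F(x)^\top(\bar x_T-x)+\mu\|x_T-x\|^2&\le\frac GT,\label{eq:gap}\\
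g_i(\bar x_T)&\le[g_i(a)]_++\frac{2K}{T}.\label{eq:feas}
\end{align}
In particular, the violation is at most $2K/T$ if $a=x_0$, or if $a=0\in\cC$.
\end{theorem}

\begin{proof}
All $x_t$ lie in $B(0,R)$. Write $\theta_t=\alpha\eta_t=2/(t+1)$. For $t\ge1$
we have $0\le1-\theta_t\le1$ and
\begin{equation}\label{eq:scalar}
\frac{1-\theta_t}{t}+\frac1{(t+1)^2}
=\frac1{t+1}\Bigl(\frac{t-1}{t}+\frac1{t+1}\Bigr)\le\frac1{t+1}.
\end{equation}

\paragraph{Optimality.} Let $1\le t<T$. Lemma~\ref{lem:velocity} and strong
monotonicity give
\[
v_t^\top(x_t-x)\le-F(x)^\top(x_t-x)-\mu\|x_t-x\|^2+\frac{RL_F}{t+1}.
\]
Lemma~\ref{lem:safeguard} then yields
\begin{align*}
\mu\|x_{t+1}-x\|^2
&\le\mu\|x_t-x\|^2+\theta_tv_t^\top(x_t-x)+\mu\eta_t^2V^2\\
&\le(1-\theta_t)\mu\|x_t-x\|^2-\theta_tF(x)^\top(x_t-x)+\frac{G}{(t+1)^2}.
\end{align*}
The running averages satisfy $\bar x_{t+1}=(1-\theta_t)\bar x_t+\theta_tx_t$,
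where $\bar x_1:=x_1$. Add $F(x)^\top(\bar x_{t+1}-x)$ to both sides. With
$u_t=F(x)^\top(\bar x_t-x)+\mu\|x_t-x\|^2$, the result is
\[
u_{t+1}\le(1-\theta_t)u_t+\frac{G}{(t+1)^2}.
\]
Since $\theta_1=1$, we have $u_2\le G/2$. Induction with \eqref{eq:scalar}
gives $u_T\le G/T$.

\paragraph{Feasibility.} Let $b=[g_i(a)]_+$. We show by induction that
$g_i(x_{t+1})\le b+K/(t+1)$ for $0\le t<T$. By Lemma~\ref{lem:safeguard}, it is
enough to prove this bound for $g_i(y_{t+1})$. If $g_i(x_t)\le0$, as holds for
$t=0$, then $g_i(y_{t+1})\le L_g\eta_tV\le K/(t+1)$. Otherwise $t\ge1$ and
$\eta_t\nabla g_i(x_t)^\top v_t\le-\theta_tg_i(x_t)$. Smoothness, the induction
hypothesis and \eqref{eq:scalar} give
\[
g_i(y_{t+1})\le(1-\theta_t)g_i(x_t)+\frac{K}{(t+1)^2}\le b+\frac{K}{t+1}.
\]
Finally, by convexity,
$g_i(\bar x_T)\le\frac2{T(T-1)}\sum_{t=1}^{T-1}t\,(b+K/t)=b+2K/T$.
\end{proof}

\begin{remark}[Comparison of constants]\label{rem:compare}
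For $\epsilon_{\mathrm{QP}}\le L_F^2/T^2$ and $T\ge2T_1$, Theorem~3.1 of
\cite{Yao2026} asserts
\[
F(x)^\top(\bar x_T-x)\le\frac{V^2}{\mu(T-1)}+\frac{2RL_F}{T},\qquad
\max_ig_i(\bar x_T)\le\frac{C_{\mathrm{feas}}}{T}.
\]
Here $T_1\ge1$ does not depend on $T$, $C_{\mathrm{feas}}=2C+2L_g(R+D)T_1$, and
\[
C=\max\Bigl\{\frac{2L_gV}{\mu},\ \frac{\ell_gV^2}{2\mu^2},\
(T_1+1)\max_ig_i(y_{T_1+1})\Bigr\}\ge K .
\]
So \eqref{eq:gap} implies the first bound for every anchor, and
\eqref{eq:feas} implies the second for every feasible anchor. A feasible anchor
is always available, because the original algorithm already requires
$x_0\in\cC$.
\end{remark}

\section{Lower Bounds: Both Feasibility Terms Are Needed}\label{sec:lower}

Both examples use exact QP solutions, which satisfy \eqref{eq:QP} for every
tolerance. Whenever $-F(z)\in\tV(z)$, the exact solution at $z$ is $-F(z)$. For
$\|z\|\le R$ the condition $\|F(z)\|\le V$ is automatic, so only the linearized
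constraints need checking.

\begin{theorem}[Failure with an infeasible origin]\label{thm:counter}
There is an instance satisfying all hypotheses of \cite[Theorem~3.1]{Yao2026},
with $d=2$ and one constraint $g$, on which Algorithm~\ref{alg:strong} with
$a=0$ gives $g(\bar x_T)=8$ for every $T\ge2$. The feasibility bound of that
theorem fails on this instance for all large $T$.
\end{theorem}

\begin{proof}
Take $p=(6,1)$, $x_0=(0,2)$, and
\[
F(x)=x-8p,\qquad g(\xi_1,\xi_2)=\sqrt{3+\xi_1^2+61(\xi_2-2)^2}-2 .
\]
Then $\mu=1$ and $\alpha=2$. The function $u\mapsto\sqrt{3+\|u\|^2}$ has bounded
gradient and a continuous, bounded, positive definite Hessian. These properties
survive an invertible affine change of variables. Hence $g$ is convex,
Lipschitz and smooth, and it satisfies the curvature condition. Moreover,
\[
\cC=\{\xi\mid\xi_1^2+61(\xi_2-2)^2\le1\}\subseteq B(x_0,1)\subseteq B(0,3),
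\]
so we may take $D=3$ and $R=\|p\|=\sqrt{37}>2D$.

The constraint is inactive at $x_0$. Thus $y_1=x_0-F(x_0)=8p$ and $x_1=p$. At
$p$ we have $g(p)=8$, $\nabla g(p)=(6,-61)/10$ and $-F(p)=7p$, so
\[
\alpha g(p)+\nabla g(p)^\top(7p)=16-17.5<0 .
\]
If $x_t=p$, it follows that $v_t=7p$, $y_{t+1}=(1+7\eta_t)p$ and $x_{t+1}=p$.
Therefore $\bar x_T=p$ for all $T\ge2$. The trajectory does not depend on $T$,
so neither does $C_{\mathrm{feas}}$, and $8\le C_{\mathrm{feas}}/T$ fails for
large $T$.
\end{proof}

\begin{remark}[The invalid step]
The proof of \cite[Lemma~2.6]{Yao2026} uses
$\mu\|x_t-x^*\|^2\le F(x_t)^\top(x_t-x^*)$. Deriving this from strong
monotonicity requires $F(x^*)^\top(x_t-x^*)\ge0$, which is guaranteed only for
feasible $x_t$. In the example, $F(p)^\top(p-x^*)=-7(37-p^\top x^*)<0$. Assuming
Slater's condition would not help, since $g(x_0)<0$.
\end{remark}

\begin{remark}[The anchor term is sharp]
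In the example, replace $61$ by $k\ge1$ and $p$ by $(6,\delta)$ with
$0<\delta<1$, keeping $R=\|p\|$. Then $\nabla g(p)^\top p$ has the sign of
$36-k\delta(2-\delta)$, which is negative for large $k$. For such $k$, take
$F(x)=x-\kappa p$ with $\kappa$ large. The same computation gives $\bar x_T=p$
for all $T$. Since $g(p)/g(0)\to1-\delta/2$ as $k\to\infty$, the coefficient
$1$ of $[g_i(a)]_+$ in \eqref{eq:feas} cannot be replaced by a smaller absolute
constant.
\end{remark}

The statement in \cite{Yao2026} also calls the feasibility rate tight, citing
\cite{OuyangXu2021}. That lower bound concerns a different model, with affine
equality constraints accessed through matrix-vector products. Here no lower
bound on the violation alone can hold for all methods, since a method may
return $x_0$. We prove tightness for the algorithm itself.

\begin{theorem}[The order $1/T$ is attained]\label{thm:tight}
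For every $T\ge2$ there is a strongly convex problem on $\mathbb{R}$ with
linear constraints, $\mu=L_g=1$, $D=2$, $R=5$ and $L_F=6$, on which
Algorithm~\ref{alg:strong} with $a=x_0=0\in\cC$ has violation at least
$1/(2T)$.
\end{theorem}

\begin{proof}
Take
\[
F(x)=x+\max\{-1,\min\{1,2Tx-1\}\},\qquad g_1(x)=x-\frac1{2T},\qquad
g_2(x)=-x-2 .
\]
Then $F$ is the derivative of a $1$-strongly convex function. If $x_t=0$, no
constraint is active, so $v_t=1$ and $x_{t+1}=1/(t+1)$. If $x_t=1/t$ with
$1\le t<T$, then only $g_1$ is active, $F(x_t)=1+1/t$, and
$2g_1(x_t)-F(x_t)\le1/t-1\le0$. Hence $v_t=-F(x_t)$ and $x_{t+1}=0$. So $tx_t$
equals $1$ for odd $t$ and $0$ for even $t$. Consequently
\[
\bar x_T=\frac{2\lfloor T/2\rfloor}{T(T-1)}\ge\frac1T,\qquad
g_1(\bar x_T)\ge\frac1{2T}.\qedhere
\]
\end{proof}

Replacing $g_2$ by $\sqrt{1+x^2}-2$ leaves this run unchanged and meets the
curvature condition of \cite{Yao2026}.

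\section{Conclusion}\label{sec:conclusion}

A safeguard that moves toward a feasible anchor increases neither the
violation nor the distance to any feasible point. Both $\cO(1/T)$ rates then
follow from \eqref{eq:scalar}, with no burn-in. The original OPCGM--Strong has
this property when $0\in\cC$. Otherwise it keeps its gap bound but may never
approach feasibility, and anchoring at $x_0$ restores both bounds.

\end{document}
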